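# The sign of the first-order correction to the parametric complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rissanen's formula approximates the parametric complexity of an exponential family with an error of order $n^{-1}$, whose coefficient is the Jeffreys average of an explicit function $F_1$ of the cumulants. In the standard examples $F_1\le 0$, so the formula overestimates. This paper asks whether it can instead underestimate on every region of the parameter space, and shows that the answer changes twice with the number $d$ of parameters. For every regular family with $d\le2$, the integral of the negative part of $F_1$ equals that of its positive part plus $1/48$ of the integrated squared skewness. So $F_1\ge0$ forces the family to be normal, which strengthens the affine Bernstein theorem of Trudinger and Wang. For $d\ge3$ there are regular families with $F_1>0$ everywhere. Among families whose covariances are bounded above and below, $F_1$ can have a positive lower bound if and only if $d\ge11$.

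## 1 Introduction

In minimum description length model selection, each model is charged for the range of data that it can fit. For $n$ independent observations $x^n$ with likelihood $p_n$, and a compact set $K$ in the parameter space $\Theta\subseteq\mathbb R^d$, the charge is the parametric complexity

$$\operatorname{Comp}(K)=\log\int_{\hat\theta(x^n)\in K}p_n(x^n,\hat\theta(x^n))\,d\mu_n(x^n),\tag{1}$$

where $\hat\theta$ is the maximum likelihood estimator. It is usually replaced by Rissanen's approximation [20], which consists of the first two terms of

$$\operatorname{Comp}(K)=\frac d2\log\frac n{2\pi}+\log\operatorname{Vol}(K)+\frac1{n\operatorname{Vol}(K)}\int_KF_1\,d\pi+o(n^{-1}).\tag{2}$$

Here $d\pi$ is the unnormalised Jeffreys prior and $\operatorname{Vol}(K)=\int_Kd\pi$. Dowty [9] gave this expansion for exponential families satisfying Cramér's condition and sets $K$ with smooth boundary. The function $F_1$ is also the first correction to the saddlepoint approximation [2].

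Dowty found $F_1=-1/12$ for exponential data, $F_1=(1-3d^2)/(12(d-1))$ for spherical normal data with unknown variance, and $F_1=0$ for normal data with known variance. So Rissanen's formula never undercharges these models, to first order. Small modifications of a normal family can make $F_1$ positive in places, so there is no pointwise rule behind this. We ask whether there is a global one: *can Rissanen's formula underestimate the complexity of every region of a model?*

We consider regular families, meaning those whose natural parameter space is open. Let $T$ be the Amari–Chentsov (skewness) tensor and let $F_1^\pm=\max(\pm F_1,0)$. Our first main result is that, when $d\le2$,

$$\int_\Theta F_1^-\,d\pi=\int_\Theta F_1^+\,d\pi+\frac1{48}\int_\Theta|T|^2\,d\pi,\tag{3}$$

where both sides may be infinite. No decay of the cumulants and no completeness of the Fisher metric is assumed. So the answer is no for $d\le2$, and we show by example that it is yes for $d\ge3$.

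In that example the underestimate fades away far out in $\Theta$. Our second main result concerns whether it can be uniform. Among regular families whose covariance matrices lie between two fixed positive definite matrices,

$$\text{there is one with }\inf_\Theta F_1>0\quad\Longleftrightarrow\quad d\ge11.\tag{4}$$

For $d\le9$ we also rule out $\inf F_1>0$ whenever $|T|$ is bounded, which covers all log-concave families.

The closest statistical work concerns exactness rather than sign. Daniels [8] and Blæsild and Jensen [4] determined the one-parameter families with an exact renormalised saddlepoint approximation, and Bartlett et al. [3] solved a related problem for prediction. Kontsevich and Odesskii [16] studied the vanishing of all corrections in several variables. Scalar curvature, which is central below, also appears in a refinement of Rissanen's formula by Mera, Mateus and Carvalho [18].

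The closest geometric work is on the affine Bernstein problem. If the graph of the log-partition function is affine maximal then $F_1\ge0$, as we show for surfaces in (12). So (3) contains the theorem of Trudinger and Wang [23] that Euclidean-complete affine maximal graphs in $\mathbb R^3$ are paraboloids, and it extends that theorem from an equation to an inequality. Sun, Xing and Xu [22] recently proved a sharp Bernstein theorem for a family of such equations, using an integral curvature estimate closely related to (17) below. For the affine maximal equation itself, recent preprints [19] show that rigidity persists up to dimension nine and fails in dimension ten. We have not found (3), (4) or the inequality form of the Bernstein theorem in the literature.

Section 2 fixes notation and hypotheses, and Section 3 rewrites $F_1$ in terms of curvature. Sections 4 and 5 give the obstructions for $d\le2$ and $d\le10$. Section 6 gives the examples which show that these ranges are sharp, and Section 7 is a summary. The longer proofs are in Appendix A, and Appendix B recalls a fact about Dirac operators.

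## 2 Definitions and regularity conditions

Let $\mathcal M$ be a natural exponential family on $\mathbb R^d$, with distributions $e^{x\cdot\theta-\psi(\theta)}\mu_1$. We assume the following throughout.

**Condition 1.** The measure $\mu_1$ is not concentrated on a hyperplane, and the set $\Theta=\{\theta:\psi(\theta)<\infty\}$ is non-empty and open.

Then $\Theta$ is convex and $\psi$ is smooth with positive definite Hessian. By Fatou's lemma, $\psi\to\infty$ at every boundary point of $\Theta$. We call any function with these properties on an open convex set *admissible*. The definitions below, and Lemma 1 and Theorems 2 and 5, apply to every admissible $\psi$. Cramér's condition is needed only to interpret them through (2).

The mean is $\xi=\partial\psi$, the Fisher metric is $g=\partial^2\psi$, and the Amari–Chentsov tensor is $T=\partial^3\psi$. Put

$$u=\log\det g,\qquad d\pi=e^{u/2}d\theta.$$

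We write $|\cdot|$, $\nabla$, $\Delta$ and $R$ for the norm, Levi-Civita connection, Laplacian and scalar curvature of $g$. The Euclidean norm and Laplacian are $\|\cdot\|$ and $\Delta_0$, and $\|\cdot\|_2$ is an $L^2$ norm. Repeated indices are summed.

Since $\partial_ku=g^{ij}T_{ijk}$, we have $|\nabla u|^2\le d\,|T|^2$, and the formula for $F_1$ in [9] reads

$$F_1=\tfrac18g^{ij}g^{kl}\partial_{ijkl}\psi-\tfrac18|\nabla u|^2-\tfrac1{12}|T|^2.\tag{5}$$

The tensor $T$ vanishes identically exactly when $\mathcal M$ is a normal family with known covariance.

Nothing is affected by changing $\theta$ affinely or adding an affine function to $\psi$. So in proving Theorems 2 and 5 we assume that

$$0\in\Theta,\qquad\psi(0)=0,\qquad\xi(0)=0,\qquad g(0)=I.\tag{6}$$

Then $\psi\ge0$ and every sublevel set of $\psi$ is a compact subset of $\Theta$. For a smooth curve $\gamma:[0,L]\to\Theta$ starting at $0$, integrating $d\psi=\xi\cdot d\theta$ and $d\xi=g\,d\theta$ gives

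$$\psi(\gamma(L))=\int_0^L\!\!\int_s^Lg_{\gamma(s)}\big(\gamma'(s),\gamma'(t)\big)\,dt\,ds.\tag{7}$$

Two further conditions will be imposed only where stated.

**Condition 2.** The function $|T|$ is bounded on $\Theta$.

This holds for all the examples of [9]. It also holds whenever $\mu_1$ has a log-concave density, because one-dimensional log-concave laws have uniformly bounded skewness.

**Condition 3.** There are constants $0<c\le C$ with $cI\le g\le CI$ on $\Theta$.

## 3 The correction as a curvature

Dowty [9] observed that $F_1$ involves fourth derivatives of $\psi$, while the curvature of $g$ involves only third derivatives. The fourth derivatives can all be collected into $\Delta u$, and such a term is produced by a conformal change of metric.

**Lemma 1.** *We have*

$$F_1=\tfrac18\Delta u-\tfrac1{16}|\nabla u|^2+\tfrac1{24}|T|^2,\qquad R=\tfrac14\big(|T|^2-|\nabla u|^2\big),\tag{8}$$

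*and therefore*

$$F_1+\tfrac1{48}|T|^2=\tfrac14R+\tfrac18\Delta u,\tag{9}$$

$$6F_1=R+\tfrac34\Delta u-\tfrac18|\nabla u|^2.\tag{10}$$

*If $d\ge2$ and $b=3/(8(d-1))$, then the scalar curvature $\hat R$ of $\hat g=e^{-2bu}g$ satisfies*

$$e^{-2bu}\hat R=6F_1+\frac{10-d}{64(d-1)}|\nabla u|^2.\tag{11}$$

*Proof.* See Section A.1. ∎

**Remark 1.** When $d=10$, the metric $\hat g=(\det g)^{-1/12}g$ is the Blaschke metric of the graph of $\psi$. In this dimension $F_1$ is exactly a positive multiple of its scalar curvature.

## 4 Families with one or two parameters

**Theorem 2.** *If $d\le2$ then (3) holds as an identity in $[0,\infty]$. In particular, if $F_1\ge0$ everywhere then $\psi$ is quadratic.*

*Proof.* See Section A.2. ∎

**Remark 2.** For $d\le2$, the right-hand side of (9) is the divergence of a vector field of length at most $|T|/2$. So (3) says that there is no flux at infinity. The difficulty is that the Fisher metric of a regular family can be incomplete, or conformal to a disc. We show that the disc cannot occur if either side of (3) is finite, by using the second variation of length to bound the double integral (7).

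**Corollary 3.** *Suppose that $d\le2$, that Cramér's condition holds, and that $\mathcal M$ is not a normal family with known covariance. Then every compact set $K_0\subseteq\Theta$ lies in a compact set $K$ for which Rissanen's formula strictly exceeds $\operatorname{Comp}(K)$ for all large $n$.*

*Proof.* If $\int F_1^-d\pi<\infty$ then $\int_\Theta F_1\,d\pi<0$ by (3). Otherwise $F_1$ has integral $-\infty$ over $K_0\cup\{F_1<0\}$. In both cases $F_1$ has negative integral over some compact set containing $K_0$, and hence over a slightly larger one with smooth boundary. Now apply (2). ∎

**Corollary 4.** *Let $\psi$ be admissible on $\Theta\subseteq\mathbb R^2$ and put $w=(\det g)^{-3/4}$. If $g^{ij}\partial_{ij}w\le0$, that is, if the graph of $\psi$ has non-negative affine mean curvature, then the graph is a paraboloid.*

*Proof.* The trace-free part $T^\circ$ of $T$ satisfies $|T^\circ|^2=|T|^2-\frac34|\nabla u|^2$. By (15) below, $g^{ij}\partial_{ij}w=-\frac34w(\Delta u-\frac14|\nabla u|^2)$. So (8) becomes

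$$F_1=-\frac{g^{ij}\partial_{ij}w}{6w}+\frac1{24}|T^\circ|^2,\tag{12}$$

and Theorem 2 applies. ∎

The case $g^{ij}\partial_{ij}w=0$ is the theorem of [23]. Our proof uses neither that theorem nor any Monge–Ampère regularity theory.

## 5 Families with at most ten parameters

From dimension three onwards $F_1$ can be positive everywhere (Section 6.2), but an obstruction to uniform positivity remains.

**Theorem 5.** *We have $\inf_\Theta F_1\le0$ in each of the following cases:*

*(a) $d\le10$ and Condition 3 holds;*

*(b) $d\le9$ and Condition 2 holds.*

*Proof.* See Section A.3. ∎

**Remark 3.** Part (a) combines (11) with the Gromov–Lawson obstruction to positive scalar curvature [13]. In part (b) the Fisher metric can be far from Euclidean, for example hyperbolic, and the conformal factor can degenerate. We therefore work with $g$ itself, and construct the maps needed for the index argument from the pair $(\theta,\xi)$.

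## 6 Examples

### 6.1 One-parameter families

The family generated by an equal mixture of $N(1,1)$ and $N(-1,1)$ has $\psi=\theta^2/2+\log\cosh\theta$. Here $F_1$ is negative at $0$ and positive for large $\|\theta\|$. All three integrals in (3) are finite and non-zero.

Condition 1 cannot be weakened to steepness. The inverse Gaussian family, with $\psi=-\sqrt{-2\theta}$, has $F_1=0$ and $T\ne0$. The normal inverse Gaussian family, with $\psi=-\sqrt{1-\theta^2}$, has $F_1=\frac38\sqrt{1-\theta^2}>0$. In both cases $\psi$ stays finite at the boundary.

### 6.2 Underestimation everywhere, with three parameters

**Theorem 6.** *For all sufficiently small $\varepsilon>0$, the family on $\mathbb R^3$ generated by*

$$d\mu_1(x)=\exp\!\big(-\tfrac12\|x\|^2-\varepsilon(1+\|x\|^2)^{2/3}\big)\,dx$$

*satisfies Conditions 1–3 and has $F_1>0$ everywhere.*

*Proof.* See Section A.4. ∎

By (5), $F_1$ is additive over independent products. Appending normal coordinates therefore gives an example for every $d\ge3$.

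**Remark 4.** Near a normal family, $F_1$ is approximately $\frac18\Delta_0u$. The example rests on the existence of non-constant bounded subharmonic functions on $\mathbb R^d$ for $d\ge3$. The same dichotomy underlies Brown's account of the Stein effect [5].

### 6.3 Uniform underestimation, with eleven parameters

The last example is built from spherically symmetric functions. Let $y:\mathbb R\to(0,\infty)$ be smooth and equal to $1$ outside a bounded interval. Define $r(t)$ and $p(t)$ by

$$r'/r=y,\qquad p'/p=1/y,\qquad r=p=e^t\ \text{ for }t\ll0.$$

Let $\psi_0$ be the function of $r=\|\theta\|$ with $d\psi_0/dr=p$ and $\psi_0(0)=0$. It equals $\|\theta\|^2/2$ near the origin. Outside a ball it equals $B\|\theta\|^2/2$ plus a constant, for some $B>0$.

**Lemma 7.** *The function $\psi_0$ is admissible. If*

$$m=\frac{(d+1)y+1/y+y'/y}{d+2},\tag{13}$$

*then $F_1=(d+2)E/(8rp)$, where*

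$$E=(d-2)(1-m^2)-2m'+\frac{d-10}3(y-m)^2.\tag{14}$$

*If $d\ge11$, then $y$ can be chosen so that $E>0$ on a non-empty bounded open interval and $y=1$ outside it.*

*Proof.* See Section A.5. ∎

So for $d\ge11$ a quadratic function can be modified inside a ball to make $F_1$ somewhere positive and nowhere negative. Repeating this modification periodically leads to the following theorem, which together with Theorem 5(a) proves (4).

**Theorem 8.** *For every $d\ge11$ there is a family satisfying Conditions 1–3 with $\inf F_1>0$. Its generating density is log-concave, and is the product of a normal density and a smooth periodic function.*

*Proof.* See Section A.6. ∎

**Remark 5.** For this family the underestimate is uniform at finite sample sizes too. Let $q_n(\theta)$ be the density of the sample mean, under $\theta$, at its expectation. By sufficiency, $\exp\operatorname{Comp}(K)=\int_Kq_n\det g\,d\theta$. The local Edgeworth expansion [2] gives

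$$q_n\sqrt{\det g}=(n/2\pi)^{d/2}\big(1+F_1/n+O(n^{-2})\big)$$

uniformly on compact sets. The left-hand side is periodic in $\theta$, since shifting $\theta$ by a period only translates the distribution. Hence there are $c>0$ and $n_0$ such that $\operatorname{Comp}(K)$ exceeds Rissanen's formula by at least $c/n$, for all $n\ge n_0$ and all compact $K$ of positive volume.

## 7 Summary

We have shown that the overestimation seen in the standard examples reflects a general law when there are at most two parameters. In that case the negative part of $F_1$ outweighs the positive part by exactly $1/48$ of the integrated squared skewness. With three parameters, Rissanen's formula can underestimate on every region. For families with covariances bounded above and below, it can do so uniformly exactly when there are at least eleven parameters. We have not decided whether $\inf F_1>0$ is possible for $d=10$ under Condition 2 alone, or for $3\le d\le10$ under Condition 1 alone.

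## A Proofs

### A.1 Proof of Lemma 1

The Christoffel symbols of $g$ are $\Gamma_{ij}^k=\frac12g^{kl}T_{ijl}$, so

$$\Delta f=g^{ij}\partial_{ij}f-\tfrac12g(\nabla u,\nabla f)\tag{15}$$

for every smooth $f$. Differentiating $\partial_ku=g^{ij}T_{ijk}$ gives

$$g^{kl}\partial_{kl}u=g^{ij}g^{kl}\partial_{ijkl}\psi-|T|^2.$$

Substituting these two identities into (5) gives the first part of (8).

For orthonormal vectors $e,e'$, the sectional curvature of a Hessian metric is [21]

$$\tfrac14\big(|T(e,e',\cdot)|^2-\langle T(e,e,\cdot),T(e',e',\cdot)\rangle\big).$$

Summing over an orthonormal basis gives the second part of (8), and (9) and (10) follow. Finally, the conformal change formula is

$$e^{-2bu}\hat R=R+2(d-1)b\,\Delta u-(d-1)(d-2)b^2|\nabla u|^2.$$

With $b=3/(8(d-1))$ and (10), this is (11). ∎

### A.2 Proof of Theorem 2

We begin with a completeness criterion. Proving completeness of a conformal metric by the second variation is an idea of Fischer-Colbrie [11]. Passing from non-negative curvature to the conformal type follows Calabi's treatment of affine maximal surfaces [6].

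**Lemma 9.** *Let $d=2$, let $v\ge0$ be smooth on $\Theta$, and let $(b,\Lambda)$ be $(\frac14,\frac1{24})$ or $(0,1)$. If*

$$\tfrac12R+b\Delta u-\Delta v\ge\Lambda|T|^2,$$

*then $\tilde g=e^{2v-2bu}g$ is complete and has non-negative curvature.*

*Proof.* The Gauss curvature of $\tilde g$ is

$$\tilde\kappa=e^{2bu-2v}\big(\tfrac12R+b\Delta u-\Delta v\big)\ge0.$$

Suppose that $\tilde g$ is incomplete. Since the sublevel sets of $\psi$ are compact, the $\tilde g$-distance from $0$ to $\{\psi=h\}$ is then at most some $L_0<\infty$ for all $h\ge1$. This distance is attained by a unit-speed minimising geodesic $\gamma:[0,L]\to\Theta$. We will bound $h=\psi(\gamma(L))$ by a constant, which is absurd. Below, $C$ denotes constants independent of $h$.

Put $\omega=|T|\,|\gamma'|$ along $\gamma$. As $|\gamma'|^2=e^{2bu-2v}$, we have $\tilde\kappa\ge\Lambda\omega^2$. The second variation of length gives

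$$\Lambda\int_0^L\omega^2\eta^2\le\int_0^L\eta'^2$$

for every Lipschitz $\eta$ vanishing at $0$ and $L$.

Fix $\ell>0$ smaller than the distance from $0$ to $\{\psi=1\}$. For $\ell\le s<t<L$, put $X=\log\frac{L-s}{L-t}$. Take $\eta(r)=\sqrt{L-r}$ on $[s,t]$, extended linearly to zero at both ends. Then

$$\Lambda\int_s^t\omega^2(L-r)\,dr\le\frac{L_0}\ell+\frac X4+1.$$

Since $\int_s^tdr/(L-r)=X$, the Cauchy–Schwarz inequality gives

$$\int_s^t\omega\,dr\le\frac1{2\sqrt\Lambda}\log\frac{L-s}{L-t}+C.\tag{16}$$

On $[0,\ell]$ the curve stays in $\{\psi\le1\}$, so $\omega\le C$ there. Hence (16) holds for all $0\le s<t<L$.

Let $N_s$ be the norm on $\mathbb R^2$ given by $e^{-2bu}g$ at $\gamma(s)$. Because $v\ge0$, we have $N_s(\gamma'(s))\le1$. So the integrand of (7) is at most $e^{2bu(\gamma(s))}N_s(\gamma'(t))$.

Fix a vector $z\ne0$. At $\gamma(s)$, let $e_1=z/|z|$ and $e_2$ be $g$-orthonormal, and put $\tau_i=T(\gamma',e_i,e_i)$. Then

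$$\tau_1^2+\tau_2^2\le\omega^2,\qquad\frac{du}{ds}=\tau_1+\tau_2,\qquad\frac d{ds}\log N_s(z)=\frac{\tau_1}2-b(\tau_1+\tau_2).$$

If $b=\frac14$, these two derivatives are bounded in absolute value by $\sqrt2\,\omega$ and $\sqrt2\,\omega/4$, and the coefficient in (16) is $\sqrt6$. Therefore

$$e^{u(\gamma(s))/2}\le C(L-s)^{-\sqrt3},\qquad N_s(\gamma'(t))\le C\Big(\frac{L-s}{L-t}\Big)^{\sqrt3/2}.$$

As $\sqrt3<2$, (7) gives $h\le C\int_0^L(L-s)^{1-\sqrt3}ds\le C$.

If $b=0$, then $N_s(\gamma'(t))\le C\big(\frac{L-s}{L-t}\big)^{1/4}$ in the same way, and again $h\le C$. ∎

We now prove the theorem. If $\int F_1^-d\pi$ and $\int|T|^2d\pi$ are both infinite then (3) holds, so assume that at least one of them is finite.

*Step 1. There are compactly supported Lipschitz functions $0\le\eta_j\uparrow1$ with $\|\nabla\eta_j\|_2\to0$.*

Let $d=2$. By uniformisation, $(\Theta,g)$ is conformal to the plane or the disc. Suppose it is the disc. For any smooth $\pi$-integrable $k\ge0$, the Green potential $v$ of the finite measure $k\,d\pi$ is smooth and non-negative, and $-\Delta v=k$. We choose $k$ in one of two ways.

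- If $F_1^-$ is integrable, take $k=(F_1^2+\rho^2)^{1/2}-F_1$, where $\rho$ is smooth, positive and integrable. Then $2F_1^-\le k\le2F_1^-+\rho$. By (9), Lemma 9 applies with $b=\frac14$.
- If $|T|^2$ is integrable, take $k=2|T|^2$. Since $R\ge-\frac14|T|^2$ by (8), Lemma 9 applies with $b=0$.

In either case the disc carries a complete conformal metric of non-negative curvature. This is impossible, because every complete non-compact surface of non-negative curvature is parabolic (the Blanc–Fiala–Huber theorem [15]).

So there is a conformal coordinate $z:\Theta\to\mathbb C$ onto the plane. Let $\eta_j$ be $2-\log\|z\|/\log j$, truncated to $[0,1]$. By conformal invariance, its Dirichlet integral is $2\pi/\log j$.

Now let $d=1$, and let $s\in(s_-,s_+)$ be Fisher arc length. Then $|T|^2=u'^2$, and $u''\ge-8F_1^-$ by (9). The integrand of (7) is $e^{(u(s)-u(t))/2}$.

Suppose that $s_+<\infty$. If $F_1^-$ is integrable then $u'$ is bounded below on $[0,s_+)$, and if $|T|^2$ is integrable then $u$ is bounded there. Either way, (7) shows that $\psi$ is bounded on $[0,s_+)$, contradicting the compactness of its sublevel sets. So $s_+=\infty$, and likewise $s_-=-\infty$. Take $\eta_j=\max(0,1-|s|/j)$.

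*Step 2. The right-hand side of (9) equals $\operatorname{div}Y$ for a vector field with $|Y|\le|T|/2$.*

For $d=1$, take $Y=\nabla u/8$. For $d=2$, complete $e_1=\partial_1/|\partial_1|$ to a global oriented orthonormal frame $e_1,e_2$. By the formula for $\Gamma_{ij}^k$, its connection form is

$$\alpha(z)=g(\nabla_ze_1,e_2)=\tfrac12T(z,e_1,e_2).$$

The structure equation $d\alpha=-\frac12R\,d\pi$ shows that $\frac12R=\operatorname{div}W$, where $|W|=|\alpha|\le|T|/2$. Take $Y=W/2+\nabla u/8$, and note that $\frac14+\frac{\sqrt2}8<\frac12$.

*Step 3.* Multiplying (9) by $\eta_j^2$ and integrating by parts gives

$$\left|\int\eta_j^2\Big(F_1^++\frac{|T|^2}{48}-F_1^-\Big)d\pi\right|\le\|\nabla\eta_j\|_2\,\|\eta_jT\|_2.\tag{17}$$

If $F_1^-$ is integrable, it follows that

$$\tfrac1{48}\|\eta_jT\|_2^2\le\int F_1^-d\pi+\|\nabla\eta_j\|_2\|\eta_jT\|_2,$$

so $\|\eta_jT\|_2$ is bounded. This bound is immediate if $|T|^2$ is integrable. The right-hand side of (17) therefore tends to zero, and monotone convergence gives (3). ∎

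### A.3 Proof of Theorem 5

By Theorem 2 we may assume that $d\ge3$. Since $\Theta$ is contractible, it is spin. We use the Dirac operator $\mathcal D$ and Lemma 10 of Appendix B.

*Part (a).* Condition 3 keeps $\psi$ bounded on bounded subsets of $\Theta$, so $\Theta=\mathbb R^d$. It also makes $u$ bounded, so the metric $\hat g$ of Lemma 1 is bi-Lipschitz to the Euclidean metric. Lemma 10 applies to $\hat g$, with $k=0$ and $\Phi$ a small multiple of the identity. Then (20) gives $\inf\hat R\le0$, and (11) gives $\inf F_1\le0$.

*Part (b).* Let $|T|\le M$. Along a unit-speed curve, the logarithm of the length of a constant vector changes at rate at most $M/2$. So by (7), $\psi\le L^2e^{ML/2}$ on the ball of radius $L$ about $0$, and $g$ is complete.

We next construct the maps required by Lemma 10. Stabilising by a Euclidean factor follows Dranishnikov [10], and using an auxiliary inner product as the extra variable is in the spirit of Connes [7].

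Let $\operatorname{Sym}$ be the space of symmetric $d\times d$ matrices, with the Hilbert–Schmidt norm. For $L\ge1$, define $\Phi:\Theta\times\operatorname{Sym}\to\operatorname{Sym}\times\mathbb R^d$ by

$$\Phi(\theta,S)=\Big(L^{-1}\log P,\ \ e^{-L}\big(e^S\theta+e^{-S}\xi\big)\Big),\qquad P=e^{-S}g(\theta)e^{-S}.$$

By convexity and (6),

$$\|e^S\theta+e^{-S}\xi\|^2\ge4\,\theta\cdot\xi\ge4\psi(\theta).$$

So a bound on $\Phi$ confines $\theta$ to a compact set. It also makes $e^{2S}$ comparable to $g(\theta)$, and so bounds $S$. Hence $\Phi$ is proper.

The same inequality shows that the only zero of $\Phi$ is $(0,0)$. Its derivative there is the invertible map

$$(z,\dot S)\mapsto\big(L^{-1}(T(z,\cdot,\cdot)-2\dot S),\ 2e^{-L}z\big).$$

So $\Phi$ has degree $\pm1$.

Where $\|\Phi\|\le1$, the eigenvalues of $P$ lie in $[e^{-L},e^L]$. Vary $\theta$ in a direction $z$ with $|z|=1$. Then $\|e^Sz\|$ and $\|e^{-S}gz\|$ are at most $e^{L/2}$, so the second component of $\Phi$ has derivative at most $2e^{-L/2}$.

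For the first component, diagonalise $P$ and use the fact that the logarithmic mean of two eigenvalues is at least their geometric mean. This gives

$$\|\partial_z\log P\|\le\|P^{-1/2}(\partial_zP)P^{-1/2}\|=|T(z,\cdot,\cdot)|\le M.$$

Thus the $\theta$-derivatives of $\Phi$ are at most $M/L+2e^{-L/2}$ on the compact set $\{\|\Phi\|\le1\}$. The $S$-derivatives there can be made as small as we like by scaling up the flat metric on the factor $\operatorname{Sym}$ of the domain.

Lemma 10 now provides compactly supported spinors $\sigma$ on $(\Theta,g)$ with $\|\sigma\|_2=1$ and $\|\mathcal D\sigma\|_2$ arbitrarily small. Since $R$ is bounded, (20) shows that $\|\nabla\sigma\|_2$ stays bounded.

We finish with a refined Kato inequality, as used for spectral curvature bounds in [14]. Choose an orthonormal frame whose first vector points along $\nabla|\sigma|$. Then

$$\big|\nabla|\sigma|\big|\le|\nabla_1\sigma|\le|\mathcal D\sigma|+\sqrt{d-1}\,\big(|\nabla\sigma|^2-|\nabla_1\sigma|^2\big)^{1/2}.$$

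For non-negative numbers, $a\le b+c$ implies $a^2\le c^2+2ab$. So almost everywhere

$$d\,\big|\nabla|\sigma|\big|^2\le(d-1)|\nabla\sigma|^2+2|\mathcal D\sigma||\nabla\sigma|.$$

Multiply (10) by $|\sigma|^2$, integrate by parts, and use $\frac32ab-\frac18b^2\le\frac92a^2$. Since $\frac92\cdot\frac{d-1}d\le4$ for $d\le9$, the last inequality and (20) give

$$6\int F_1|\sigma|^2d\pi\le\int\Big(R|\sigma|^2+\tfrac92\big|\nabla|\sigma|\big|^2\Big)d\pi\le4\|\mathcal D\sigma\|_2^2+\tfrac9d\|\mathcal D\sigma\|_2\|\nabla\sigma\|_2.$$

The right-hand side can be made arbitrarily small, so $\inf F_1\le0$. ∎

### A.4 Proof of Theorem 6

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $f=-\langle x\rangle^{4/3}$. Derivatives of $f$ of order $j$ are $O(\langle x\rangle^{4/3-j})$. In $\mathbb R^3$, with $q=\langle x\rangle^2$, we have

$$\Delta_0q^a=2a(2a+1)q^{a-1}-4a(a-1)q^{a-2}.$$

Applying this twice gives

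$$\Delta_0^2f=\tfrac1{81}\big(56q^{-4/3}+128q^{-7/3}+896q^{-10/3}\big)\ge\tfrac{56}{81}\langle x\rangle^{-8/3}.\tag{18}$$

Let $\varepsilon\le\frac34$. All constants below are independent of $\varepsilon$ and of $\theta\in\Theta=\mathbb R^3$. Let $X$ have parameter $\theta$. Its mode $x_\theta$ satisfies $\theta=(1+\frac43\varepsilon\langle x_\theta\rangle^{-2/3})x_\theta$, so $\|\theta\|/2\le\|x_\theta\|\le\|\theta\|$.

The Hessian of minus the log-density of $X$ lies between $I$ and $2I$. So the density is at most $Ce^{-\|x-x_\theta\|^2/2}$, and each moment of $X-x_\theta$ is bounded. We will combine this with Peetre's inequality $\langle x+z\rangle^a\le C_a\langle x\rangle^a\langle z\rangle^{|a|}$.

Up to a constant, $\psi=\|\theta\|^2/2+\varphi$, where $\varphi(\theta)=\log\mathbb Ee^{\varepsilon f(\theta+Z)}$ and $Z$ is standard normal. A derivative of $\varphi$ of order $j\le4$ is therefore a sum of joint cumulants

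$$\varepsilon^k\operatorname{cum}\big(\partial_{B_1}f(X),\dots,\partial_{B_k}f(X)\big),$$

taken over the partitions of the $j$ indices into blocks $B_1,\dots,B_k$.

The term with $k=1$ is $O(\varepsilon\langle\theta\rangle^{4/3-j})$. When $k\ge2$ we may subtract $\partial_{B_i}f(x_\theta)$ from each argument. By the mean value theorem,

$$|\partial_Bf(X)-\partial_Bf(x_\theta)|\le C\langle\theta\rangle^{1/3-\#B}\langle X-x_\theta\rangle^5.$$

So each such term is $O(\varepsilon^k\langle\theta\rangle^{k/3-j})$, which is $O(\varepsilon^2\langle\theta\rangle^{4/3-j})$ because $k\le4$.

It follows that $g=I+O(\varepsilon)$ and $T=O(\varepsilon\langle\theta\rangle^{-5/3})$, which gives Conditions 2 and 3 for small $\varepsilon$. By (5),

$$F_1(\theta)=\frac\varepsilon8\,\mathbb E\,\Delta_0^2f(X)+O\big(\varepsilon^2\langle\theta\rangle^{-8/3}\big).$$

By (18) and Jensen's inequality, the first term is at least $c\,\varepsilon\langle\theta\rangle^{-8/3}$ with $c>0$. So $F_1>0$ everywhere when $\varepsilon$ is small. ∎

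### A.5 Proof of Lemma 7

*Step 1: the formula.* The Hessian of $\psi_0$ has radial eigenvalue $p/(ry^2)$ and tangential eigenvalue $p/r$. So $\psi_0$ is admissible and

$$g=rp\,(dt^2+g_{S^{d-1}}).$$

The logarithmic $t$-derivatives of the tangential and radial eigenvalues are $c=1/y-y$ and $a=c-2y'/y$. In an orthonormal frame whose first vector is radial, the only non-zero components of $T$, up to permutation, are $T_{111}=a/\sqrt{rp}$ and $T_{1ii}=c/\sqrt{rp}$ for $i>1$.

Put $j=(y+1/y)/2$, $J=j-m$ and $\tau=y-m$. Then $(\log rp)'=2j$, and (13) gives

$$u'=a+(d-1)c=2(d+2)J,\qquad a-3c=2(d+2)\tau,\qquad j'=(J-\tau)(d\tau+2J),$$

where $d\tau$ means $d$ times $\tau$. We also have $rp\,\Delta u=u''+(d-2)ju'$, $rp\,|\nabla u|^2=u'^2$, and

$$rp\,|T|^2=a^2+3(d-1)c^2=\frac{3u'^2+(d-1)(a-3c)^2}{d+2}.$$

Substituting into (8), we obtain

$$\begin{aligned}\frac{8rp}{d+2}F_1&=2j'-2m'+2(d-2)jJ-2d\,J^2+\tfrac43(d-1)\tau^2\\&=-2m'+2(d-2)Jy-\tfrac23(d+2)\tau^2.\end{aligned}$$

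Since $2Jy=1-m^2+\tau^2$, this is (14).

Now let $d\ge11$. Put $y_*=1/(d+1)$ and $M(y)=((d+1)y+1/y)/(d+2)$. Then $M(y_*)=M(1)=1$, and $0<M<1$ on $(y_*,1)$. Also $M$ is increasing on $[\frac12,1]$. We take $y$ slowly from $1$ down to $y_*$, and then bring it back.

*Step 2: the descent.* Fix a smooth non-increasing function $Y$ with $Y=1$ on $(-\infty,0]$, $Y=y_*$ on $[1,\infty)$, and $\log Y(s)=-e^{-1/s}$ on $(0,\frac14]$. For $t\le0$, put $y(t)=Y(s)$ with $s=1+\varepsilon t$. Then

$$m=M(Y)+\varepsilon\,(\log Y)'/(d+2).$$

For $0<s\le\frac14$, both summands are non-increasing, and $0<m<1$ if $\varepsilon$ is small. So $E>0$ there. For $\frac14\le s\le1$,

$$E=(d-2)\big(1-M(Y)^2\big)+\tfrac{d-10}3\big(Y-M(Y)\big)^2+O(\varepsilon).$$

The first two terms are non-negative and never vanish together, because $d>10$. Fix $\varepsilon$ so small that $E>0$ on $(-1/\varepsilon,0]$. At $t=0$ we have $y=y_*$ and $m=1$, and all their derivatives vanish.

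*Step 3: the return.* For $t\ge0$ we prescribe $m\ge1$ and solve (13), which reads

$$y'=(1-y)\big((d+1)y-1\big)+(d+2)(m-1)y,\qquad y(0)=y_*.\tag{19}$$

For bounded $m$ the solution exists for all $t\ge0$ and satisfies $y\ge y_*$. Once it reaches $1$, it never falls below $1$.

Let $\beta$ be smooth, zero for $t\le0$, positive for $t>0$, and equal to $e^{-(d-1)t}$ for $t\ge1$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,0]$, positive on $(-\infty,1)$, and zero on $[1,\infty)$. For $\delta>0$ and $t_1\in[1,\infty]$, put

$$m=1+\nu,\qquad\nu(t)=\delta\,\beta(t)\,\chi(t-t_1).$$

The resulting $y$ joins smoothly to that of Step 2.

When $\delta=0$ we have $y\equiv y_*$ and $E=\frac{d-10}3(1-y_*)^2>0$. So we can fix $0<\delta<2/(d-2)$ such that $E>0$ on $[0,1]$, and such that $y(2)<1$ when $t_1=1$. For $1\le t<t_1+1$ we have $0<\nu<\delta$ and $\nu'\le-(d-1)\nu$, and hence

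$$E\ge\nu\big(2-(d-2)\nu\big)>0.$$

It remains to choose a finite $t_1$ with $y(t_1+1)=1$, since then $y\equiv1$ afterwards.

First take $t_1=\infty$, and suppose that $y<1$ for all $t\ge0$. By (19), $y$ then increases to $1$. So for large $t$ the positive function $\zeta=1-y$ satisfies

$$\zeta'\le-(d-\tfrac12)\zeta-\delta e^{-(d-1)t},\qquad\text{that is,}\qquad\big(e^{(d-1/2)t}\zeta\big)'\le-\delta e^{t/2}.$$

This is impossible, so $y(t_2)\ge1$ for some $t_2\ge1$.

The choice $t_1=t_2$ therefore gives $y(t_1+1)\ge1$, while $t_1=1$ gives $y(t_1+1)<1$. By continuous dependence on $t_1$, some value gives equality. ∎

### A.6 Proof of Theorem 8

*Step 1: a periodic function.* This step is modelled on Lohkamp's passage from compactly supported deformations of Euclidean space to metrics on a torus [17].

Take $\psi_0$ from Lemma 7. Up to a constant, $\psi_0=B\|\theta\|^2/2+\varphi_0$ with $\varphi_0$ compactly supported. Let $\Gamma$ be a cubic lattice so coarse that the translates of the support are disjoint, and put

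$$\psi_1(\theta)=B\|\theta\|^2/2+\sum_{k\in\Gamma}\varphi_0(\theta-k).$$

Its Hessian is periodic and positive definite. The function $F_1[\psi_1]$ is positive on a periodic union of open spherical shells. On the complement $Z$ of these shells, the Hessian is a multiple of $I$ and all higher derivatives vanish, so $F_1[\psi_1]=0$ there.

Choose a smooth periodic function of mean zero which equals $1$ on $Z$. By Fourier series it equals $\Delta_0^2\varphi$ for a smooth periodic $\varphi$. By (5),

$$F_1[\psi_1+\lambda\varphi]=F_1[\psi_1]+\lambda G+O(\lambda^2)$$

uniformly, where $G$ is continuous and periodic. On $Z$ we have $G=\frac18g^{ij}g^{kl}\partial_{ijkl}\varphi>0$.

By compactness of $\mathbb R^d/\Gamma$, the function $G$ has a positive lower bound on a periodic neighbourhood of $Z$, and $F_1[\psi_1]$ has one outside it. So for small $\lambda>0$, the function $\psi_2=\psi_1+\lambda\varphi$ is admissible and $\inf F_1[\psi_2]>0$.

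*Step 2: an exponential family.* The function $\psi_2$ need not be a log-partition function, so we approximate it by Laplace's method. Let $\phi$ be its Legendre transform. Then $\phi-\|x\|^2/(2B)$ is smooth and $B\Gamma$-periodic, and $\partial^2\phi$ is positive definite. So $\partial^2\phi$ is bounded above and below, and each of its derivatives is bounded.

For $N\ge1$, let $d\mu_1=e^{-N\phi(x)}dx$. Its log-partition function $\psi$ is finite on $\mathbb R^d$. Substituting $x=\partial\psi_2(\theta)+z/\sqrt N$ and using Taylor's formula gives

$$\psi(N\theta)=N\psi_2(\theta)-\tfrac d2\log N+\log I_N(\theta),$$

where

$$I_N(\theta)=\int_{\mathbb R^d}\exp\Big(-\int_0^1(1-t)\,z^{\mathsf T}\,\partial^2\phi\big(\partial\psi_2(\theta)+tz/\sqrt N\big)\,z\,dt\Big)dz.$$

The integrand lies between two fixed Gaussian functions of $z$. Its $\theta$-derivatives of order at most four are bounded by a fixed polynomial in $z$ times a fixed Gaussian function. So the derivatives of $\log I_N$ of these orders are bounded uniformly in $\theta$ and $N$.

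Hence the derivatives of orders two to four of $\theta\mapsto N^{-1}\psi(N\theta)$ converge uniformly to those of $\psi_2$. By (5), $F_1$ is unchanged by a linear change of $\theta$, and is divided by $N$ when $\psi$ is multiplied by $N$. Therefore

$$N\,F_1[\psi](N\theta)\to F_1[\psi_2](\theta)\quad\text{uniformly in }\theta.$$

For large $N$, the family generated by $\mu_1$ has $\inf F_1>0$ and satisfies Conditions 1–3. ∎

## B Dirac operators on large manifolds

This appendix contains no new results. On a spin manifold with scalar curvature $R$, the Lichnerowicz formula states that

$$\|\mathcal D\sigma\|_2^2=\int\Big(|\nabla\sigma|^2+\tfrac14R|\sigma|^2\Big)\tag{20}$$

for smooth compactly supported spinors $\sigma$.

We also use the relative index theorem of Gromov and Lawson [13], in the form of [1, Theorem 1.21]. It says that if two Dirac-type operators on complete manifolds are Fredholm and agree outside compact sets, then their indices differ by the difference of the integrals of their index densities over those sets. The following consequence is a standard argument of Vafa–Witten type; see Gromov [12].

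**Lemma 10.** *Let $V$ be a complete spin manifold, let $k\ge0$, and put $l=\dim V+k$. Suppose that for every $\varepsilon>0$ there is a smooth proper map $\Phi:V\times\mathbb R^k\to\mathbb R^l$ of non-zero degree, with $\|d\Phi\|\le\varepsilon$ wherever $\|\Phi\|\le1$. Then $\inf\|\mathcal D\sigma\|_2/\|\sigma\|_2=0$, where the infimum is over non-zero smooth compactly supported spinors on $V$.*

*Proof.* By adding a variable $t$ and a component $\varepsilon t$, we may assume that $l$ is even. Suppose that $\|\mathcal D\sigma\|_2\ge c\|\sigma\|_2$ on $V$, with $c>0$. The spinor bundle of $V\times\mathbb R^k$ is a sum of copies of that of $V$, so by (20) the same bound holds on the product.

Compose $\Phi$ with a fixed smooth map $\mathbb R^l\to S^l$ of degree one which is constant outside the unit ball. This gives a map $f$ of non-zero degree which is constant outside a compact set and has $\|df\|\le C\varepsilon$.

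Fix a complex vector bundle $\mathcal E$ on $S^l$ with $\int_{S^l}\operatorname{ch}\mathcal E\ne0$. Embed it in a trivial bundle and give it the projected connection. On sections of $f^*\mathcal E$, the pulled-back connection differs from the trivial one by $O(\varepsilon)$. So for small $\varepsilon$, the Dirac operator twisted by $f^*\mathcal E$ is bounded below by $c/2$.

By completeness this operator is essentially self-adjoint, so it is invertible and its chiral part has index zero. The same holds for the twist by a trivial bundle of equal rank. But the two operators agree outside a compact set, so their indices differ by

$$\int\hat A(V\times\mathbb R^k)\wedge f^*(\operatorname{ch}\mathcal E-\operatorname{rank}\mathcal E)=\deg f\int_{S^l}\operatorname{ch}\mathcal E\ne0.$$

This is a contradiction. ∎
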